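# The effective dimension of auto-associative composite manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-Associative Composite (AAC) models generalize Principal Component Analysis by building a $d$-dimensional manifold from $d$ curves. They were designed to escape the curse of dimensionality, and we determine how far they do. For given axes and curves of smoothness $\beta>1$, we obtain the minimax exponent for estimating the manifold in Hausdorff distance and in every $L^p$ norm, with and without noise. In Hausdorff distance, the exponent is that of an arbitrary manifold of fractional dimension
$$d^*=1+\beta^{-1}+\dots+\beta^{-(d-1)}<\frac{\beta}{\beta-1}.$$
The curse is therefore avoided, although the rate is not the one-dimensional one. With noise, the one-dimensional $L^p$ exponent holds for $d\ge2$ exactly when $p\le2\beta+1$. The proof rests on a rigidity property: two AAC manifolds cannot differ on a very small set, and one of them has a short description given the other when they agree on most of their domain.

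## 1 Problem statement

Consider $N$ independent observations $x^1,\dots,x^N$ lying on, or near, a $d$-dimensional manifold of $\mathbb R^n$. We ask how accurately this manifold can be recovered when it follows the nonlinear PCA model of Girard [4]. We first recall the model and the known rates. Section 2 states the results and proves the geometric theorem behind them. Section 3 builds the estimator, and Section 4 gives the examples that show its optimality.

### 1.1 Auto-Associative Composite models

Given axes $a^1,\dots,a^d$, let $P^kx=\langle a^k,x\rangle$. Given restoration functions $S^k:\mathbb R\to\mathbb R^n$, the AAC manifold is the zero set of
$$G^d=(Id-S^dP^d)\circ\dots\circ(Id-S^1P^1),\tag{1}$$
under the conditions of [4]:

**(A0)** $S^k(0)=0$.

**(A1)** $P^kS^k=Id_{\mathbb R}$.

**(A2)** The axes are orthonormal.

**(A3)** $P^iS^k=0$ for $i<k$.

PCA corresponds to $S^k(t)=ta^k$. Each factor of (1) involves a function of one variable only, and [4] argues on this ground that the model avoids the curse of dimensionality. No statistical theorem is given there. The question is delicate because the manifold depends on the curves through $d$ nested compositions.

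### 1.2 Some known rates

For an arbitrary $d$-dimensional manifold of smoothness $\beta$, the Hausdorff rate without noise is $N^{-\beta/d}$ up to logarithms [1]. See [3] for tubular noise. For a graph observed with regression noise, the rate is $N^{-\beta/(2\beta+d)}$ up to logarithms [12].

Structure helps in mean square. The one-dimensional rate $N^{-\beta/(2\beta+1)}$ holds for additive regression [13]. It also holds for nested sums of univariate functions, by Horowitz and Mammen [7] and, in greater generality and up to logarithms, by Schmidt-Hieber [11]. These results cover the noisy $L^2$ case of Theorem 1 below. They do not control the largest error: interpolation with the smoothness gives a uniform rate whose exponent tends to zero with $d$.

The closest work on uniform error is that of Juditsky, Lepski and Tsybakov [8], who study a univariate function composed with an arbitrary smooth function of $d$ variables. Thin boxes with sides $h$ and $h^{1/\beta}$ appear in their analysis, and our lower bound iterates that geometry. Their exponents also tend to zero with $d$. Section 4.2 shows that even an additive model with an unknown link has this defect. Finally, AAC manifolds are sums of curves, and so are additive decoders in the sense of [9], where identifiability is studied but rates are not.

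We know of no earlier uniform rate for AAC manifolds whose exponent stays away from zero as $d$ grows.

## 2 Estimation of AAC manifolds

### 2.1 Notations and Assumptions

Complete the axes into an orthonormal basis. We use the maximum norm $|\cdot|$ in this basis, and $Q_r$ denotes the cube $[-r,r]^k$ in the relevant dimension. For a function $D$, put
$$\|D\|_{Q_r}=\sup_{Q_r}|D|,\qquad \mu_r(D,\lambda)=\operatorname{vol}\{x\in Q_r:|D(x)|>\lambda\},\qquad \partial_xD=D(\cdot+x)-D.$$

Fix $\beta>1$ and $L>0$, and set $m=\lceil\beta\rceil$. Let $\mathcal H$ be the class of functions on $\mathbb R$ whose derivatives of orders $1,\dots,m-1$ are bounded by $L$, the last one being Hölder with exponent $\beta-m+1$ and constant $L$. Writing $\Delta_u^mf(t)=\sum_{i=0}^m(-1)^{m-i}\binom mi f(t+iu)$, we have for $f\in\mathcal H$ and $u>0$
$$|\Delta_u^mf|\le Lu^\beta,\qquad|\Delta_u^mf'|\le2Lu^{\beta-1}.\tag{2}$$
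We assume:

**(A4)** Every coordinate of $S^k(t)-ta^k$ belongs to $\mathcal H$.

By (A1), $S^1(t)=(t,f(t))$, so the first factor of (1) maps $(t,w)$ to $(0,w-f(t))$. By induction, $G^d(y,z)=(0,z-g(y))$ for $y\in\mathbb R^d$ and $z\in\mathbb R^{n-d}$. The manifold is the graph of $g$. Each coordinate of $z-g(y)$, as a function of $y$ and of the corresponding coordinate of $z$, lies in the following class.

**Definition 2.1** *$\mathcal G_0$ is the set of maps $z\mapsto z-z_0$ on $\mathbb R$. For $d\ge1$, $\mathcal G_d$ is the set of maps*
$$G(t,w)=H(w-f(t)),\qquad(t,w)\in\mathbb R\times\mathbb R^d,$$
*where $H\in\mathcal G_{d-1}$ and the coordinates of $f$ belong to $\mathcal H$.*

The class $\mathcal G_d$ is invariant under translations of the argument, and one may always take $f(0)=0$. Its members are Lipschitz with constant $\Lambda=(1+L)^d$.

The sampling assumption is the following, with $0<c_0\le4^{-d}$ and $\sigma\ge0$ fixed.

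**(A5)** The observations are independent copies of $(y,g(y)+\xi)$. The vector $y$ has a density at least $c_0$ on $Q_2$, and $E[e^{\langle a,\xi\rangle}\mid y]\le e^{\sigma^2\langle a,a\rangle/2}$ for all $a$.

Thus $\xi$ is the residual of the model. The law of $y$ is unknown, and no independence between components is required.

**Definition 2.2** *For $1\le p\le\infty$, the minimax risk is*
$$\mathcal R_p(N)=\inf_{\hat g}\sup E\|\hat g-g\|_{L^p(Q_1)},$$
*where the supremum runs over all models with the given axes satisfying (A0)–(A5).*

Set $\nu=2$ if $\sigma>0$ and $\nu=0$ if $\sigma=0$. We also write
$$\theta_d=\sum_{k=1}^d\beta^{-k},\qquad\gamma=\frac1{\beta-1},\qquad d^*=\beta\theta_d=1+\theta_{d-1},\qquad\delta_N=N^{-1/(\nu+\theta_d)}.$$
Note that $\theta_d=\gamma(1-\beta^{-d})$. The positive constants $c,C$, and the meaning of "$\lambda$ small" and "$N$ large", depend only on the fixed parameters. They never depend on the particular model.

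### 2.2 Minimax properties

**Theorem 1** *Let $\beta>1$, $1\le d<n$ and $1\le p\le\infty$, and define*
$$\rho_p=\min\left\{\frac{\beta}{\nu\beta+1},\ \ \frac{\beta}{\nu\beta+d^*}\Big(1+\frac{d^*-1}{p}\Big)\right\}.$$
*For every $\eta>0$ and all large $N$,*
$$cN^{-\rho_p}\le\mathcal R_p(N)\le N^{-\rho_p+\eta}.$$
*The same bounds hold with $\rho_\infty=\beta/(\nu\beta+d^*)$ for estimating the manifold above $Q_1$ in Hausdorff distance. One estimator, itself an AAC model, attains all the upper bounds.*

Without noise, the Hausdorff exponent is $(\beta-1)/(1-\beta^{-d})>\beta-1$. Passing from a curve to an AAC manifold of any dimension therefore costs less than one derivative.

Part of the result survives when the axes are unknown.

**Theorem 2** *Suppose only that $(a^1,\dots,a^d)$ belongs to a given set $\mathcal U$ of orthonormal bases of a given subspace, possibly the set of all of them. Cubes refer to one fixed basis. For every $\eta>0$ there is an estimator such that, for large $N$ and with probability at least $1-N^{-\beta}$:*

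1. *$|\hat g-g|\le N^\eta\delta_N$ on $Q_1$, outside a set of volume at most $N^\eta\delta_N^{\theta_d}$.*
2. *This exceptional set is empty if $\mathcal U$ has diameter at most $\delta_N$.*
3. *If $\sigma>0$, then $\|\hat g-g\|_{L^p(Q_1)}\le N^{\eta-\beta/(2\beta+1)}$ for $1\le p\le2+1/\beta$.*

The upper bounds are proved in Section 3.3 and the lower bound in Section 4.1.

### 2.3 Comparison of two AAC models

The upper bounds come from a deterministic result. Put
$$K_d(\lambda,V)=\min\{V\lambda^{-\theta_d},\ V^{1-1/\beta}\lambda^{-1/\beta}\}.$$

**Theorem 3** *Fix $d\ge0$, $0<\varepsilon<1$, $0<R<R'$ and $A>0$. For $\lambda$ small and every $G\in\mathcal G_d$:*

1. *If $\tilde G\in\mathcal G_d$ and $|\tilde G(0)-G(0)|\ge\lambda^{1-\varepsilon}$, then $\mu_R(\tilde G-G,\lambda)\ge c\lambda^{\theta_d}$.*
2. *If moreover $\tilde G=G(\cdot+x)$, then $\mu_R(\tilde G-G,\lambda)\ge c(\lambda/|x|)^\gamma$.*
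3. *For every $V\ge0$, the set of $\tilde G\in\mathcal G_d$ such that $\|\tilde G-G\|_{Q_{R'}}\le A$ and $\mu_{R'}(\tilde G-G,\lambda)\le V$ can be split into at most*
$$\exp\{C(1+K_d(\lambda,V))\log^2(1/\lambda)\}$$
*classes of diameter at most $\lambda^{1-\varepsilon}$ for $\|\cdot\|_{Q_R}$.*

By translation invariance, these statements hold around any point. For arbitrary $\beta$-smooth functions, the exponent in the first assertion would be $d/\beta$.

The proof uses the fact that the sections of an AAC manifold orthogonal to $a^1$ are translates of one another. A smooth displacement of these sections either lasts over a long interval or is very small. In the second case it acts like a derivative, and assertion 2 shows that its effect is spread out within each section.

Three lemmas are needed. Fix $d\ge1$ and $0<r\le1$, and set $\kappa=r/(2d)$. The first lemma measures the effect of a displacement.

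**Lemma 2.1** *For each $H\in\mathcal G_{d-1}$ there is an even subadditive function $\omega:\mathbb R^d\to[0,\infty)$ such that $\omega(x)\le\Lambda|x|$ and*
$$\|\partial_xH\|_{Q_r}\le\omega(x)\le\|\partial_xH\|_{Q_{2r}}\qquad\text{for }|x|\le\kappa.$$

The function $\omega$ need not be homogeneous, since $H$ may be periodic. For a continuous curve $e$ in $\mathbb R^d$ and a compact interval $J$, put
$$\Omega(e,J)=\max\{\omega(\Delta_u^me(t)):u\ge0,\ [t,t+mu]\subset J\}.$$
The second lemma extends Whitney's inequality [15] to this setting.

**Lemma 2.2** *Let $P$ be the polynomial of degree less than $m$ that interpolates $e$ at $m$ equally spaced points of $J$, endpoints included. Then $\omega(e(t)-P(t))\le C\,\Omega(e,J)$ on $J$.*

The third lemma shows that a displacement which is far from polynomial affects a large volume.

**Lemma 2.3** *Assume Theorem 3 in dimension $d-1$, and let $H,\omega$ be as in Lemma 2.1. Let $|J|\le1$, and suppose that on $J$*
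$$|e|\le2^{-m}\kappa,\qquad|\Delta_u^me|\le\varphi(u)\le2Lu^\beta,$$
*with $\varphi$ nondecreasing. If $\lambda$ is small and $\Omega(e,J)\ge\lambda^{1-\varepsilon}$, then for some $0<u\le|J|$,*
$$\int_J\mu_{4r}(\partial_{e(t)}H,\lambda)\,dt\ge cu\max\{\lambda^{\theta_{d-1}},(\lambda/\varphi(u))^\gamma\}.\tag{3}$$
*In particular, this integral is at least $c\max\{\lambda^{\theta_d},(\lambda/|J|)^\gamma\}$.*

The lemmas are proved in the appendix.

**Proof of Theorem 3:** We use induction on $d$. For $d=0$, the difference $\tilde G-G$ is constant, and $|x|\ge\lambda$ in assertion 2. The three assertions follow at once. Let $d\ge1$.

*Slicing.* Write $G(t,w)=H(w-f(t))$ and $\tilde G(t,w)=\tilde H(w-\tilde f(t))$, with $f(0)=\tilde f(0)=0$. Let $b=2^{-m-2}\kappa/(1+L)$ and $I=[-b,b]$. Define
$$D_t(w)=(\tilde G-G)(t,w+f(t))=\tilde H\big(w+f(t)-\tilde f(t)\big)-H(w).$$
Suppose that $\mu_{7r}(\tilde G-G,\lambda)\le V$. By Fubini's theorem, $\int_I\mu_{6r}(D_t,\lambda)\,dt\le V$. Choose $t_0\in I$ with
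$$\mu_{6r}(D_{t_0},\lambda)\le V/(2b).\tag{4}$$
Put $H^\circ=H+D_{t_0}$, which is a translate of $\tilde H$, and $e(t)=(f-\tilde f)(t)-(f-\tilde f)(t_0)$. On $I$ we have $|e|\le2^{-m}\kappa$ and $|\Delta_u^me|\le2Lu^\beta$. Moreover,
$$\tilde G(t,w+f(t))=H^\circ(w+e(t)),\qquad\partial_{e(t)}H^\circ=D_t-D_{t_0}.\tag{5}$$
Consequently,
$$\int_I\mu_{6r}(\partial_{e(t)}H^\circ,2\lambda)\,dt\le2V.\tag{6}$$

When $\tilde G=G(\cdot+x)$ with $x=(s,x')$, we take $\tilde f(t)=f(t+s)-f(s)$. Then $D_{t_0}=\partial_{x''}H$ with $x''=x'+f(t_0)-f(t_0+s)$. By (2),
$$|x''|\le(1+L)|x|,\qquad|e|\le2L|x|,\qquad|\Delta_u^me|\le2L|x|u^{\beta-1}.\tag{7}$$

*Assertions 1 and 2.* Take $7r\le R$ and $V=\mu_{7r}(\tilde G-G,\lambda)$. Let $\omega$ be associated with $H^\circ$. By (5),
$$|D_{t_0}(0)|+\omega(e(0))\ge|D_0(0)|\ge\lambda^{1-\varepsilon}.$$
We distinguish three cases. The induction hypothesis and Lemma 2.3 are applied with $\varepsilon/2$, which absorbs the constant factors.

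- Suppose $|D_{t_0}(0)|\ge\lambda^{1-\varepsilon}/2$. The induction hypothesis and (4) give $V\ge c\lambda^{\theta_{d-1}}\ge c\lambda^{\theta_d}$. For a translate, they also give $V\ge c(\lambda/|x|)^\gamma$ by (7).

- Suppose $\Omega(e,I)\ge\lambda^{1-\varepsilon}/4$. Lemma 2.3 at level $2\lambda$ and (6) give $V\ge c\lambda^{\theta_d}$. For a translate, take $\varphi(u)=2L\min(u^\beta,|x|u^{\beta-1})$ in (3). This yields
$$V\ge cu\Big(\frac{\lambda}{|x|u^{\beta-1}}\Big)^\gamma=c(\lambda/|x|)^\gamma.$$

- Otherwise, $\omega(e(0))\ge\lambda^{1-\varepsilon}/2$, while $\omega(\Delta_v^me(0))\le\lambda^{1-\varepsilon}/4$ for all $0<v\le b/m$. By subadditivity, for each such $v$ one of the points $v,2v,\dots,mv$ lies in
$$\Sigma=\{t\in I:\omega(e(t))\ge2^{-m-2}\lambda^{1-\varepsilon}\}.$$
Hence $\Sigma$ has measure at least $b/m^2$. For $t\in\Sigma$, the function $|\partial_{e(t)}H^\circ|$ reaches $c\lambda^{1-\varepsilon}$ at some point of $Q_{2r}$. The induction hypothesis around that point gives
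$$\mu_{3r}(\partial_{e(t)}H^\circ,2\lambda)\ge c\max\{\lambda^{\theta_{d-1}},(\lambda/|e(t)|)^\gamma\}.$$
Integrating over $\Sigma$ and using (6) and (7) proves both assertions.

*Assertion 3.* Take $7r\le R'-R$. It suffices to obtain classes of small diameter on $Q_b$ from the assumptions on $Q_{7r}$. Indeed, one can then cover $Q_R$ by a bounded number of translates of $Q_b$ and intersect the resulting partitions.

We attach a code to each $\tilde G$. Let $\lambda_1=\lambda^{1-\varepsilon/4}$. By (4) and the induction hypothesis, there is a list of functions in $\mathcal G_{d-1}$, independent of $\tilde G$, containing some $H^*$ with
$$\|H^\circ-H^*\|_{Q_{5r}}\le\lambda_1.$$
Since $K_{d-1}(\lambda,V/2b)\le CK_d(\lambda,V)$, the length of this list obeys the required bound. The function $H^*$ is the first part of the code.

Let $\omega$ now be associated with $H^*$. By (6),
$$\int_I\mu_{4r}(\partial_{e(t)}H^*,4\lambda_1)\,dt\le2V.$$
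Put $\lambda_2=(4\lambda_1)^{1-\varepsilon/4}$, and call $J\subset I$ *rough* if $\Omega(e,J)\ge\lambda_2$. Suppose that $J_1,\dots,J_k$ are rough and have disjoint interiors. Lemma 2.3 at level $4\lambda_1$ gives
$$k\lambda^{\theta_d}\le CV,\qquad\lambda^\gamma\sum_i|J_i|^{-\gamma}\le CV.$$
Since $\sum_i|J_i|\le1$, convexity gives $\sum_i|J_i|^{-\gamma}\ge k^{1+\gamma}$. The two inequalities therefore imply $k\le CK_d(\lambda,V)$.

Starting from $I$, bisect each rough interval until none is left. Intervals shorter than $\lambda$ are not rough, so there are $O(\log(1/\lambda))$ generations. The final partition thus has at most $1+CK_d(\lambda,V)\log(1/\lambda)$ intervals.

The second part of the code consists of this binary tree and of the values of $e$ at the $m$ interpolation points of each final interval, rounded to multiples of $\lambda$. The number of codes obeys the required bound. By Lemma 2.2, the code determines a piecewise polynomial $\hat e$ with $\omega(e-\hat e)\le C\lambda_2$ on $I$.

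Let two models have the same code, with curves $e_1$ and $e_2$. Then $\omega(e_1-e_2)\le C\lambda_2$ and $|e_1-e_2|\le\kappa$. Lemma 2.1 gives
$$|H^*(w+e_1(t))-H^*(w+e_2(t))|\le C\lambda_2\qquad(t\in I,\ w\in Q_{r/2}).$$
By (5), the two models differ on $Q_b$ by at most $2\lambda_1+C\lambda_2\le\lambda^{1-\varepsilon}$. □

## 3 Implementation

Theorem 3 suggests an iterative estimator. If a first estimate is accurate outside a set of volume $V$, then the true model is uniformly close to a member of a short list. Fresh observations select from this list, and $V$ decreases. When $V$ falls below $c\lambda^{\theta_d}$, the estimate is accurate everywhere. Estimation by successive localization goes back to Le Cam [10].

### 3.1 Algorithm

Fix a small $\alpha>0$. Choose an integer $T\ge2\beta/\alpha$ with $(1-1/\beta)^T\le\alpha/2$, and set
$$\varepsilon=\frac{\alpha}{4\beta T},\qquad R_j=2-\frac j{2T},\qquad q(\lambda)=C_1\lambda^{-\nu}\frac{\log^2N}{N},$$
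where $C_1$ is a large constant. Split the sample into $T$ blocks of size $\lfloor N/T\rfloor$.

Let $\mathcal F$ be the class of possible coordinates of $g$. By (A0), it is uniformly bounded on $Q_2$. Steps 1 and 2 below are run for each coordinate of $g$ and each dyadic level $\lambda\in[N^{-\beta},N^{-\alpha}]$.

> 1. **Initialization.** Set $g_0=0$, $\lambda_0=\lambda$ and $V_0=4^d$.
> 2. **Correction.** For $j=0,\dots,T-1$:
>    - Split $\{h\in\mathcal F:\mu_{R_j}(h-g_j,\lambda_j)\le V_j\}$ into classes of diameter at most $\lambda_j^{1-\varepsilon}$ on $Q_{R_{j+1}}$, as in Theorem 3. Keep one member of each class.
>    - Select $g_{j+1}$ from this list by Lemma 3.1, using block $j+1$.
>    - Set $\lambda_{j+1}=5\lambda_j^{1-\varepsilon}$ and $V_{j+1}=q(\lambda)\,(1+K_d(\lambda,V_j))$.
> 3. **Output.** In a fixed finite $N^{-\beta}$-net of the AAC models for $\|\cdot\|_{Q_2}$, choose $\hat g$ such that $\mu_{3/2}(\hat g-g_T,2\lambda_T)\le V_T$ for every coordinate and every level. If there is none, set $\hat g=0$.

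Differences of members of $\mathcal G_d$ do not depend on $z$. Theorem 3 therefore applies to functions of $y$, with a change of constants.

### 3.2 Selection rule

The rule is a minimum distance method of the kind introduced by Yatracos [16].

**Lemma 3.1** *Let $g$ be scalar, $R\le2$ and $0<\ell\le1$. Let $\mathcal E$ be a finite list of functions, one of which is within $\ell$ of $g$ on $Q_R$. From $N'$ observations, one can select $\tilde g\in\mathcal E$ such that, with probability at least $1-N^{-\beta-1}$,*
$$\mu_R(\tilde g-g,5\ell)\le C\ell^{-\nu}\,\frac{\log|\mathcal E|+\log N}{N'}.$$

### 3.3 Convergence

**Proof of the upper bounds in Theorem 1:** The list used at each step is independent of the next block. By Theorem 3 and Lemma 3.1, induction on $j$ gives
$$\mu_{R_j}(g_j-g,\lambda_j)\le V_j$$
for all steps, levels and coordinates, with probability at least $1-N^{-\beta}$. We work on this event. The net point nearest to $g$ is then admissible in step 3. Hence, for each coordinate and level,
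$$\mu_{3/2}(\hat g-g,3\lambda_T)\le2V_T,\qquad\text{with }4\lambda_T\le N^{\alpha/2}\lambda.\tag{8}$$
The last inequality follows from $\lambda_T\le5^T\lambda^{1-T\varepsilon}$ and $\lambda\ge N^{-\beta}$.

*Uniform error.* Take a level $\lambda\in[N^\alpha\delta_N,2N^\alpha\delta_N]$, and write $q=q(\lambda)$. Since $\theta_d\ge1/\beta$, we have $q\lambda^{-\theta_d}\le N^{-\alpha/(2\beta)}$. The first term in $K_d$ gives $V_{j+1}\le q+N^{-\alpha/(2\beta)}V_j$. Therefore
$$V_T\le3q=o(\lambda^{\theta_d}).\tag{9}$$
By (8) and assertion 1 of Theorem 3, the error cannot reach $(3\lambda_T)^{1-\varepsilon}$ at any point of $Q_1$. Thus
$$\|\hat g-g\|_{Q_1}\le N^{2\alpha}\delta_N.\tag{10}$$
This also bounds the Hausdorff distance.

*Integrated error.* At an arbitrary level, put $W=q+q^\beta/\lambda$. The second term in $K_d$ gives
$$V_{j+1}/W\le1+(V_j/W)^{1-1/\beta}.$$
Since $V_0/W\le N$, iteration yields $V_T/W\le2^\beta N^{(1-1/\beta)^T}\le N^\alpha$. Let $p_0=\nu\beta+1$. We deduce from (8) that, for every $\lambda>0$,
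$$\mu_1(\hat g-g,\lambda)\le N^{C\alpha}\big(N^{-\beta}\lambda^{-p_0}+N^{-1}\lambda^{-\nu}\big).\tag{11}$$
Here and below, the constant in $N^{C\alpha}$ does not depend on $\alpha$. Below the range of levels, (11) is trivial. Above it, (11) follows from monotonicity in $\lambda$ and boundedness of the error.

For $\lambda\le\delta_N$ we have $N^{-1}\lambda^{-\nu}\ge\delta_N^{\theta_d}\ge\lambda^\gamma$, so the first term in (11) dominates. By (10), the second term can then be dropped for all $\lambda$, at the price of a larger $C$. Integrating over $\lambda$ gives
$$\|\hat g-g\|_{L^{p_0}(Q_1)}^{p_0}\le N^{C\alpha-\beta}.$$
Hölder's inequality settles the case $p\le p_0$. For $p>p_0$, use (10) and $N^{-\beta}=\delta_N^{\nu\beta+d^*}$:
$$\|\hat g-g\|_{L^p(Q_1)}\le N^{C\alpha}\big(\delta_N^{p-p_0}N^{-\beta}\big)^{1/p}=N^{C\alpha}\delta_N^{1+(d^*-1)/p}.$$
The complementary event contributes $O(N^{-\beta})$ to the risk, and $\rho_p\le\beta$. It remains to take $\alpha$ small. □

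**Proof of Theorem 2:** Let $\mathcal F$ now include all bases in $\mathcal U$. We check that the bound on the length of the lists still holds.

Cover $\mathcal U$ by $\lambda^{-C}$ sets of diameter $c\lambda$, and choose a basis in each. Replacing the basis of a model by the chosen one changes the model by at most $\lambda$ on $Q_2$. Consider two models that are within $\lambda$ of a given function, each outside a set of volume $V$. After replacement, they are within $4\lambda$ of each other outside a set of volume $2V$. For each chosen basis, assertion 3 of Theorem 3 thus applies, centered at any one of these models. We use it with $\varepsilon/2$, on a bounded number of small cubes aligned with that basis. The choice of the basis adds $O(\log(1/\lambda))$ to the logarithm of the length of the list.

Consequently, (8), (9) and (11) remain valid. Assertion 1 follows from (8) and (9), since $q\le C\delta_N^{\theta_d}\log^2N$ at the level used there.

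For assertion 2, replace the basis of $\hat g$ by that of $g$. This changes $\hat g$ by $O(\delta_N)$, and the proof of (10) applies at level $4\lambda_T$.

For assertion 3, integrate (11) with $p=2+1/\beta$, bounding the volume by $2^d$ for small $\lambda$. This gives $\|\hat g-g\|_{L^p(Q_1)}^p\le N^{C\alpha-1}$, and $1/p=\beta/(2\beta+1)$. Smaller values of $p$ follow from Hölder's inequality. □

## 4 Examples

### 4.1 A least favourable family

In this family, a bump in the first curve displaces a narrower bump in the second, which displaces a narrower bump in the third, and so on.

**Proof of the lower bounds in Theorem 1:** Let $\psi:\mathbb R\to[0,1]$ be infinitely differentiable, supported in $(0,1)$, and such that $\psi(t)=t$ on $[1/4,3/4]$. Put $h_{d+1}=\delta_N$ and $h_k=h_{k+1}^{1/\beta}$. Then
$$h_1\cdots h_d=\delta_N^{\theta_d},\qquad h_1=\delta_N^{\beta^{-d}}.$$
Let $M=\lfloor1/h_1\rfloor$. For $\tau\in\{0,1\}^M$, define
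$$f_1(t)=\zeta h_2\sum_{i=0}^{M-1}\tau_i\,\psi(t/h_1-i),\qquad f_k(t)=\zeta h_{k+1}\psi(t/h_k)\quad(2\le k\le d),$$
and $S^k(t)=ta^k+f_k(t)a^{k+1}$. For a small constant $\zeta\le1/12$, conditions (A0)–(A4) hold. The function $g_\tau$ is given by
$$t_1=y_1,\qquad t_{k+1}=y_{k+1}-f_k(t_k),\qquad g_\tau(y)=f_d(t_d).$$
The map $y\mapsto t$ preserves volume. On the slab $ih_1<y_1<(i+1)h_1$, the function $g_\tau$ depends on $\tau$ only through $\tau_i$.

Change the bit $\tau_i$, and denote the new quantities by primes. We have $|t_k'-t_k|\le h_k$. For $k\ge2$, the values $f_k(t_k)$ and $f_k(t'_k)$ can differ only if $t_k\ne t_k'$ and $t_k\in(-h_k,2h_k)$. So $g_\tau-g_{\tau'}$ is bounded by $\delta_N$ and vanishes outside a set of volume $3^d\delta_N^{\theta_d}$.

Now consider the box where $t_1/h_1-i$ and $t_2/h_2,\dots,t_d/h_d$ all lie in $[1/3,2/3]$. It corresponds to a subset of $Q_1$ of volume $3^{-d}\delta_N^{\theta_d}$. There, all arguments stay in the linear part of $\psi$, and each step multiplies the relative displacement by $\zeta$. Hence $|g_\tau-g_{\tau'}|\ge\zeta^d\delta_N/3$ on this set.

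Take $y$ uniform on $Q_2$ and $\xi$ Gaussian. If $\sigma>0$, the Kullback–Leibler divergence between the two laws of the sample is at most $CN\delta_N^{2+\theta_d}=C$. If $\sigma=0$, then with probability at least $1/4$ no observation falls where the functions differ. In both cases, under the uniform prior on $\tau$, any rule misidentifies each bit with probability at least $c$.

We conclude by Assouad's method [14]. Given an estimator, decode each bit by the nearer of the two candidates in $L^p$ on the part of its slab inside $Q_1$. If $k\ge1$ bits are wrong, the error is at least $c\delta_N(k\delta_N^{\theta_d})^{1/p}$. Since $k^{1/p}\ge M^{1/p}k/M$ and $Ek\ge cM$,
$$\mathcal R_p(N)\ge c\,\delta_N(M\delta_N^{\theta_d})^{1/p}\ge c\,\delta_N^{1+(d^*-1)/p}.$$

The construction for $d=1$ embeds in dimension $d$: take $S^1(t)=ta^1+f_1(t)a^{d+1}$ and $S^k(t)=ta^k$ for $k\ge2$. It gives $\mathcal R_p(N)\ge cN^{-\beta/(\nu\beta+1)}$.

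Finally, $g_\tau$ and $g_{\tau'}$ are uniformly Lipschitz, so their graphs are at Hausdorff distance at least $c\delta_N$. Testing between them gives the Hausdorff lower bound for arbitrary set estimators. □

### 4.2 A composite model that is not auto-associative

Composition of univariate functions is not enough to bound the effective dimension. Consider the additive model with unknown link,
$$g(y)=F\big(f(y_1)+\dots+f(y_d)\big),\qquad f,F\in\mathcal H.$$
Take $f(t)=\zeta w^\beta\psi(t/w)$, let $h$ be its maximum, and put
$$F(s)=\zeta h^\beta\,\psi\Big(\frac{s-(d-1)h}{2h}\Big).$$
Then $g$ vanishes outside $[0,w]^d$, and its maximum is of order $w^{\beta^2}$. Testing $g$ against zero as above shows that the uniform exponent is at most $\beta/(\nu\beta+d/\beta)$, which tends to zero with $d$.

Condition (A1) excludes this construction. The argument of the $k$-th curve always contains the free coordinate $y_k$, so that curve cannot act as a threshold on the earlier ones alone.

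### 4.3 Discussion

For $\beta=2$, the Hausdorff exponents are as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d\to\infty$ |
|---|---|---|---|---|
| Arbitrary graph, no noise | 2 | 1 | 2/3 | 0 |
| AAC, no noise | 2 | 4/3 | 8/7 | 1 |
| Arbitrary graph, noise | 2/5 | 1/3 | 2/7 | 0 |
| AAC, noise | 2/5 | 4/11 | 8/23 | 1/3 |

Two of the assumptions cannot be removed. The first is $\beta>1$. The construction of Section 4.1 remains valid for Lipschitz curves, where it gives $d^*=d$.

The second is that the error is measured inside the sampled region. Take $t_d=y_d+L(y_1+\dots+y_{d-1})$, and place a bump of width $h$ and height of order $h^\beta$ at the largest value of $t_d$ on $Q_2$. It affects a volume $O(h^d)$, so the curse returns at the corners of $Q_2$.

The results also have limits. The bounds match only up to the factor $N^\eta$, and the constants depend on $d$ and $n$. The estimator uses the values of $\beta,L,c_0,\sigma$ and searches large finite lists, so it is not a practical replacement for the algorithm of [4]. For completely unknown axes, we have not removed the exceptional set in Theorem 2.

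## 5 Conclusion

With given axes, AAC models avoid the curse of dimensionality in Hausdorff distance as soon as their curves have smoothness $\beta>1$. Their effective dimension is $1+\beta^{-1}+\dots+\beta^{-(d-1)}$, and it determines the minimax exponent in every $L^p$ norm. Its boundedness comes from the auto-associative constraints and fails for general compositions of univariate functions. Two questions remain open: whether these rates can be attained efficiently, and whether assertion 1 of Theorem 3 holds for two models with unrelated axes.

## Appendix: Proof of Lemmas

### Proof of Lemma 2.1

Define
$$\omega(x)=\inf\Big\{\sum_i\|\partial_{x_i}H\|_{Q_{2r}}:\ x=\sum_i\pm x_i,\ |x_i|\le\kappa\Big\},$$
the sums being finite. This function is even and subadditive. Splitting $x$ into equal steps gives $\omega(x)\le\Lambda|x|$. The decomposition with one term gives the upper bound.

For the lower bound we use the Steinitz lemma [5]: vectors of norm at most $\kappa$ in a $d$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $d\kappa$. Apply it to the vectors $\pm x_i$ together with $-x$, and shift the order cyclically so that $-x$ comes last. The partial sums then have norm at most $2d\kappa=r$. For $w\in Q_r$, telescoping writes $\partial_xH(w)$ as a sum of values of $\pm\partial_{x_i}H$ at points of $Q_{2r}$. □

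### Proof of Lemma 2.2

Let $\Gamma=\{\Delta_u^me(t):u\ge0,\ [t,t+mu]\subset J\}$. This set is compact and path-connected, and it contains $0$.

Whitney's inequality [15, 6] states that a continuous real function on $J$ is uniformly within $C_m\sup|\Delta^m_u|$ of a polynomial of degree less than $m$, the supremum running over its $m$-th differences in $J$. Interpolation at $m$ equally spaced points is a projection whose norm depends only on $m$. The same inequality therefore holds for the interpolating polynomial, with an integer constant $W_m$. Applying it to every linear form of $e$ gives
$$e(t)-P(t)\in W_m\operatorname{conv}(\Gamma\cup-\Gamma).$$

By subadditivity, it suffices to write each point $z$ of this convex hull as a signed sum of a bounded number of elements of $\Gamma$. We use a fixed point argument familiar from the theory of arcwise connected subgroups [2].

Let $k\le d$ be the dimension of the span of $\Gamma$. We may assume $k\ge1$. Choose a basis $x_1,\dots,x_k\in\Gamma$ whose determinant has maximal absolute value. By Cramer's rule, $\Gamma\subset[-1,1]^k$ in this basis, and so $z\in[-1,1]^k$.

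Let $p_i:[0,1]\to\Gamma$ be a path from $0$ to $x_i$. Extend it to $\mathbb R$ by $p_i(s+j)=p_i(s)+jx_i$ for $j\in\mathbb Z$. In these coordinates, $\Phi(s)=\sum_ip_i(s_i)$ is continuous and satisfies $|\Phi(s)-s|\le2k$. The map $s\mapsto z+s-\Phi(s)$ thus sends $Q_{2k+1}$ into itself. By Brouwer's theorem, $\Phi(s)=z$ for some $s\in Q_{2k+1}$. This writes $z$ as a signed sum of at most $k(2k+2)$ elements of $\Gamma$. □

### Proof of Lemma 2.3

*Choice of a scale.* Put $a=\varepsilon/4$. Choose $(t,u)$ maximizing $u^{-a}\omega(\Delta_u^me(t))$ over the progressions contained in $J$. The maximum exists because this quantity tends to zero with $u$, uniformly in $t$. Let $B=\omega(\Delta_u^me(t))$. Then
$$u^a\lambda^{1-\varepsilon}\le B\le2\Lambda Lu^\beta.$$
Since $\beta-a\ge1-\varepsilon$ and $u\le1$, we get $u\ge c\lambda$. Hence $B\ge c\lambda^{1-3\varepsilon/4}$.

*Many differences are large.* For $0\le s\le1$, consider the contracted progression and its difference,
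$$z_i(s)=t+\tfrac u2+(1-s)\big(i-\tfrac12\big)u,\qquad x(s)=\sum_{i=0}^m(-1)^{m-i}\binom mi e(z_i(s)).$$
All the points $z_i(s)$ lie in $J$. We have $\omega(x(0))=B$ and $|x(s)|\le\min(\kappa,\varphi(u))$.

For $0<v\le1/m$, the vector $\Delta_v^mx(0)$ is a signed sum of $2^m$ differences of order $m$ of $e$, each with step at most $muv$. By maximality,
$$\omega(\Delta_v^mx(0))\le2^m(mv)^aB.$$
This is at most $B/2$ when $v\le v_0$, where $v_0\le 1/m$ depends only on $m$ and $\varepsilon$. For each such $v$, subadditivity shows that one of $v,2v,\dots,mv$ belongs to
$$\Sigma=\{s\in[0,1]:\omega(x(s))\ge2^{-m-1}B\}.$$
Thus $\Sigma$ has measure at least $v_0/m$.

*Passage to volumes.* For $s\in\Sigma$ and $\lambda$ small, Lemma 2.1 gives $\|\partial_{x(s)}H\|_{Q_{2r}}\ge(2^m\lambda)^{1-\varepsilon/2}$. Apply assertions 1 and 2 of Theorem 3 in dimension $d-1$, around a point where this supremum is attained:
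$$\mu_{3r}(\partial_{x(s)}H,2^m\lambda)\ge c\max\{\lambda^{\theta_{d-1}},(\lambda/\varphi(u))^\gamma\}.$$
On the other hand, $x(s)$ is a signed sum of $2^m$ vectors $e(z_i(s))$, whose partial sums have norm at most $\kappa\le r$. Telescoping gives
$$\mu_{3r}(\partial_{x(s)}H,2^m\lambda)\le\sum_{i=0}^m\binom mi\,\mu_{4r}(\partial_{e(z_i(s))}H,\lambda).$$
Integrate over $\Sigma$. Each $z_i$ is affine with $|z_i'|\ge u/2$, so a change of variable gives (3).

*The exponent.* Since $\varphi(u)\le2Lu^\beta$ and $\beta\gamma=1+\gamma$, the right side of (3) is at least
$$c\max\{u\lambda^{\theta_{d-1}},(\lambda/u)^\gamma\}.$$
The second term is at least $(\lambda/|J|)^\gamma$. If $u\ge\lambda^{\beta^{-d}}$, the first term is at least $\lambda^{\theta_d}$. Otherwise, the second is at least $\lambda^{\gamma(1-\beta^{-d})}=\lambda^{\theta_d}$. □

### Proof of Lemma 3.1

Put $v=C_2\ell^{-\nu}(\log|\mathcal E|+\log N)/N'$. Among the sets $\{y\in Q_R:h(y)-h'(y)>4\ell\}$ with $h,h'\in\mathcal E$, call *large* those of volume at least $v$.

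Consider the event that each large set contains at least $c_0N'v/2$ observations, and that the average of $\xi$ over them is at most $\ell$ in absolute value. By Chernoff's bound and (A5), it fails with probability at most
$$|\mathcal E|^2\Big(e^{-c_0N'v/8}+2e^{-c_0N'v\ell^2/(4\sigma^2)}\Big),$$
the second term being absent when $\sigma=0$. This is at most $N^{-\beta-1}$ if $C_2$ is large.

Select any $\tilde g\in\mathcal E$ whose average residual on every large set is at most $2\ell$ in absolute value, and any member if there is none. On the event above, a member $h^*$ within $\ell$ of $g$ passes this test. The averages of $\tilde g$ and $h^*$ on each large set therefore differ by at most $4\ell$. Hence neither $\{\tilde g-h^*>4\ell\}$ nor $\{h^*-\tilde g>4\ell\}$ is large, and $\mu_R(\tilde g-g,5\ell)\le2v$. □
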